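# On the unbiased stochastic approximation of smooth functions by neural networks

Claude

*Autonomous unpublished manuscript*

A Monte Carlo construction produces a random network whose mean is the target function. We ask which functions are means of random networks with one hidden layer of bounded width, and how accurate such networks can be. For the standard sigmoid with unrestricted weights, Sobolev smoothness $r$ in $d$ variables, and error in $L_q$, the answer changes at $r_q=(d+1)/2-1/q$. For $r\le r_q$, an explicit function of the class is not such a mean at all. For $r>r_q$, the full rate $n^{-r/d}$ is attained without bias. The first statement follows from a converse to the Radon–wavelet representation of Maiorov and Meir. We also find the exact order of independent sampling, which is worse by a power of $n$ unless $r=d/2$, and show that additional layers lower the threshold precisely when $q<2$.

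**Keywords:** unbiased approximation, neural networks, Monte Carlo method, Radon transform, lower bounds

## 1. Introduction

Many estimates for the network classes

$$H_n(\varphi)=\Big\{\sum_{i=1}^n c_i\varphi(a_i\cdot x+b_i):\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\}$$

are proved by sampling an integral representation of the target. Barron [1] did this with the Fourier transform, and Maiorov and Meir [7] with the Radon and wavelet transforms. The last step is to keep one good realization.

That step discards a useful property: the random network $h$ satisfies $\mathrm Eh=f$. An average of independent copies of $h$ converges to $f$ exactly when this identity holds. We therefore study

$$\operatorname{dist}_{\rm u}(W,H,L_q)=\sup_{f\in W}\ \inf\big\{\mathrm E\|f-h\|_q:\ h\text{ a random element of }H,\ \mathrm Eh=f\big\},$$

where $\inf\emptyset=\infty$. The units may depend on one another in any way, and the weights are unrestricted.

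For ordinary approximation by the sigmoid $\sigma(t)=(1+e^{-t})^{-1}$, Mhaskar [11] obtained the rate $n^{-r/d}$ on Sobolev classes, and [7] showed it to be optimal up to a logarithm. Fu and Wang [6] treat random hidden weights. In these results only the size of the error is at issue.

Sampling proofs have needed smoothness that grows with $d$. Lemma 5 of [7] assumes that $r$ exceeds

$$r_q=\frac{d-1}{2}+\alpha,\qquad \alpha=1-\frac1q,$$

and gives essentially the rate $n^{-\min(\alpha,1/2)}$, which is then improved by iteration. The stratified sampling of Makovoz [8] and its higher-order form due to Siegel and Xu [16] can also be run without bias. By an embedding of Mao, Siegel and Xu [9], they give $n^{-r/d}$ in $L_2$ for $\varphi(t)=t_+^m$ at $r=(d+1)/2+m$.

We show that $r_q$ is intrinsic to the problem. For $2\le p<\infty$, $1<q<\infty$ and $n\ge2$,

$$\operatorname{dist}_{\rm u}(W_p^r,H_n(\sigma),L_q)\quad\begin{cases}=\infty,& r\le r_q,\\ \le Cn^{-r/d},& r>r_q.\end{cases}\tag{1}$$

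The second line is optimal up to the logarithm in the lower bound of [7], which we do not remove. Three further results accompany (1).

* A function with compact support inside the domain is the mean of a random network of bounded width if and only if its Radon–wavelet norm is finite. In that case width two suffices.
* Averaging $n$ independent copies of one random ridge term has exact order $n^{-\min\{1/2,\,r-(d-1)/2\}}$ for $r>r_q$, $r\ne d/2$, even with the best representation and sampling density. For $r<d/2$ we do better by placing many units in one random thin slab.
* For networks of any fixed size and depth, the best threshold is $\min\{r_q,d\alpha\}$, and two hidden layers attain it. In $L_2$, a random width with bounded mean does not lower the threshold if the variance is to stay bounded.

The norm in the first result is of the type studied by Candès [2]. Ongie et al. [12] and Parhi and Nowak [13] gave Radon characterizations of networks whose *weights* are controlled. Here only the norm of the whole network is controlled, so arbitrarily large units may cancel. Unbiased sparsification has been studied in finite dimensions [18], and our lemma 1 uses the debiasing device of McLeish [10] and Rhee and Glynn [15]. We know of no earlier study of $\operatorname{dist}_{\rm u}$ for smoothness classes.

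Section 2 sets up the representation, and section 3 proves the upper bound. Sections 4–6 contain the lower bounds.

## 2. An integral representation for random networks

Throughout, $d\ge2$, $r>0$, $2\le p<\infty$ and $1<q<\infty$. We write $B$ for the open unit ball and $L_q=L_q(B)$. The class $W_p^r$ consists of the functions supported in $\bar B$ with $\|f\|_{W_p^r}=\|(1-\Delta)^{r/2}f\|_{L_p(\mathbb R^d)}\le1$. It is contained in a multiple of $W_2^r$. Means are Bochner integrals in $L_q$. The letter $A$ denotes an exponent that may be taken arbitrarily large, and constants may depend on it.

### 2.1. Activations and mixtures

Activations are measurable and locally bounded. We use two conditions.

**(A)** Some univariate network $\phi\in H_k(\varphi)$ satisfies $|\phi(t)|\le C(1+|t|)^{-A}$ for every $A$, and $\int\phi\ne0$. We fix this $k$.

**(T)** For each $n$, the univariate networks in $H_n(\varphi)$ have a uniformly bounded number of intervals of monotonicity.

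Condition (A) holds for $\sigma$ with $k=2$, and also for $t_+^m$, the hat function, the Gaussian, softplus and GELU. Condition (T) holds for every activation definable in an o-minimal structure [4]. This includes all these examples [20].

**Lemma 1.** (a) Let $H\subset L_q$ be closed under scalar multiplication. If $h_1,h_2,\dots$ are random elements of $H$ and $M=\sum\mathrm E\|h_m\|_q<\infty$, then some random $h\in H$ has $\mathrm Eh=\sum\mathrm Eh_m$ and $\|h\|_q\le M$.

(b) If $P$ lies in the closure of $H_n(\varphi)$, then $\operatorname{dist}_{\rm u}(\{P\},H_{3n}(\varphi),L_q)=0$.

*Proof.* (a) Draw $m$ with probability $2^{-m}$ and put $h'=2^mh_m$. Then $h'$ has the required mean, and $\mathrm E\|h'\|_q=M$. If $M>0$, reweight its law by $\|h'\|_q/M$ and output $Mh'/\|h'\|_q$.

(b) Take $P_m\in H_n(\varphi)$ with $\|P-P_m\|_q\le\varepsilon2^{-m}$. Apply (a) to the differences $P_{m+1}-P_m$ and add $P_1$. □

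### 2.2. The Radon transform

Let $Z=S^{d-1}\times\mathbb R$, with points $z=(\omega,\tau)$. Let $\mathcal Rf(z)$ be the integral of $f$ over the hyperplane $\omega\cdot x=\tau$, and let $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

Choose an even smooth $\eta_0$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $j\ge1$ put $\eta_j(s)=\eta_0(2^{-j}s)-\eta_0(2^{1-j}s)$. Whenever a level $j$ is under discussion, $K=2^j$. Define

$$\Lambda_jf(z)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat f(s\omega)\eta_j(s)|s|^{d-1}e^{is\tau}ds,\qquad f_j(x)=\int_{S^{d-1}}\Lambda_jf(\omega,\omega\cdot x)\,d\omega .$$

Polar coordinates give $\hat f_j(\xi)=\eta_j(|\xi|)\hat f(\xi)$, so $f=\sum f_j$.

The function $\Lambda_jf$ is the convolution of $\mathcal Rf$ in $\tau$ with $K^d\kappa(K\tau)$. For $j\ge1$, $\kappa$ is a fixed Schwartz function. For $j=0$, it is $O((1+|\tau|)^{-d})$. In particular, $\Lambda_j$ is bounded from $L_1(\mathbb R^d)$ to $L_1(Z)$. We set

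$$Q_q(f)=\sum_{j\ge0}2^{j\alpha}\|\Lambda_jf\|_{L_1(Z)} .$$

This is a dyadic version of the normalizing constant $Q$ in [7, section 2.3].

### 2.3. Sampling the representation

Choose a real even $\psi$ such that $\hat\psi\in C_c^\infty$ equals one on $1/2\le|s|\le2$ and vanishes near zero. At level $j=0$ use instead a function with $\hat\psi=1$ on $[-2,2]$. Then $f_j=T_j\Lambda_jf$, where

$$T_ju(x)=\int_Z u(z)\,K\psi\big(K(\omega\cdot x-\tau)\big)\,dz .$$

Assume (A). Since $\hat\phi$ is smooth and nonzero near the origin, for large $a$ we have $\psi=\rho*\phi(a\,\cdot)$ with a real Schwartz function $\rho$. Draw $b$ with density $|\rho|/\|\rho\|_1$ and put $\Psi(t)=\|\rho\|_1\operatorname{sgn}\rho(b)\,\phi(a(t-b))$. Then

$$\mathrm E\Psi=\psi,\qquad \mathrm E|\Psi(t)|^s\le C(1+|t|)^{-A}\quad(s=1,2,q).\tag{2}$$

Draw $z$ independently, with a density $w$ that is positive where $u\ne0$, and set

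$$F(x)=\frac{u(z)}{w(z)}\,K\Psi\big(K(\omega\cdot x-\tau)\big).\tag{3}$$

This is a random ridge function in $H_k(\varphi)$ with mean $T_ju$. By (2),

$$(\mathrm E\|F\|_s^s)^{1/s}\le CK^{1-1/s}\|u\|_1\quad(s=2,q)\qquad\text{if } w\ge\frac{|u|}{2\|u\|_1},\tag{4}$$

$$\sup_x\mathrm EF(x)^2\le CK\|u\|_2^2\qquad\text{if } w\ge\frac{u^2}{2\|u\|_2^2}.\tag{5}$$

**Lemma 2.** Assume (A), and let $f\in L_q(\mathbb R^d)$ be supported in $2B$.

(a) If $Q_q(f)<\infty$, then on $B$ the function $f$ is the mean of a random $h\in H_k(\varphi)$ with $\|h\|_q\le CQ_q(f)$.

(b) If $\|f\|_{W_2^r}\le1$, then

$$\|\Lambda_jf\|_1\le C\|(1+|\tau|)\Lambda_jf\|_2\le CK^{(d-1)/2-r}.\tag{6}$$

In particular, $Q_q(f)\le C$ when $r>r_q$.

*Proof.* Part (a) follows from (4) and lemma 1.

The first inequality in (6) is Cauchy–Schwarz. Plancherel's theorem gives $\|\Lambda_jf\|_2\le CK^{(d-1)/2}\|f_j\|_{L_2(\mathbb R^d)}$, which deals with $|\tau|\le3$. For $|\tau|>3$, the kernel bounds give $|\Lambda_jf|\le C(K|\tau|)^{-A}$ if $j\ge1$, and $|\Lambda_0f|\le C|\tau|^{-d}$. □

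## 3. Upper bound

In this section we assume (A), $r>r_q$ and $f\in W_2^r$. Sobolev embedding gives $f\in L_q$. We begin with independent sampling.

**Lemma 3.** Let $(\pi_j)_{j\in\mathcal J}$ be positive probabilities on a set of levels, and put

$$U_j=2^{j(d/2-r)}(n\pi_j)^{-1/2},\qquad V_j=2^{j(r_q-r)}(n\pi_j)^{-\alpha}.$$

There is a random ridge function $F\in H_k(\varphi)$ with mean $\sum_{\mathcal J}f_j$ such that the average $\bar F_n$ of $n$ independent copies satisfies

$$\mathrm E\|\bar F_n-\mathrm EF\|_q\le C\begin{cases}\sum_{\mathcal J}\min(U_j,V_j),&q\le2,\\ \sum_{\mathcal J}(U_j+V_j),&q\ge2.\end{cases}$$

*Proof.* Let $F_j$ be given by (3), with $u=\Lambda_jf$ and $w$ the sum of the two lower bounds in (4) and (5). If $u=0$, take $F_j=0$. By (6),

$$\mathrm EF_j(x)^2\le C2^{j(d-2r)},\qquad \mathrm E\|F_j\|_q^q\le C2^{jq(r_q-r)}.$$

Draw a level $J$ with law $\pi$ and put $F=\sum_jX_j$, where $X_j=\mathbf 1_{\{J=j\}}F_j/\pi_j$. We estimate the sampling error of each $X_j$ and add.

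For a real random variable $X$ and $q\le2$, the quantity $\mathrm E|\bar X_n-\mathrm EX|^q$ is at most a constant times either of

$$(\mathrm EX^2/n)^{q/2},\qquad n^{1-q}\,\mathrm E|X|^q ,$$

by the inequalities of Hölder and von Bahr–Esseen. For $q\ge2$ it is at most a constant times their sum, by Rosenthal's inequality (see [14]). Take $X=X_j(x)$ and integrate over $B$. □

For $q<2$, an error of given $L_2$ norm costs less when it occupies a small set. We exploit this by sampling all the units from one small box of parameters.

**Lemma 4.** Let $q\le2$, $N=n^{1/d}$ and $K=2^j>N$. Then $f_j$ is the mean of a random $h_j\in H_{kn}(\varphi)$ with

$$\|h_j\|_q\le C(K/N)^{r_q}K^{-r}.$$

*Proof.* Put $\delta=N/K$. Partition the sphere into $O(\delta^{1-d})$ sets of diameter at most $\delta$, and $\mathbb R$ into intervals of length $\delta$. Let $D$ be one of the resulting boxes. Fix $(\omega_D,\tau_D)\in D$ and put $u_D=\mathbf 1_D\Lambda_jf$. Note that $\|u_D\|_1\le C\delta^{d/2}\|u_D\|_2$.

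Let $h_D$ be the average of $n$ independent copies of (3), with $u=u_D$ and $w=|u_D|/\|u_D\|_1$.

Since $\hat\psi$ vanishes near zero, Plancherel's theorem gives

$$\|T_j^*g\|_{L_2(Z)}^2=\frac1{2\pi}\iint|\hat g(s\omega)\hat\psi(s/K)|^2\,ds\,d\omega\le CK^{1-d}\|g\|_2^2 .$$

Hence $\|\mathrm Eh_D\|_2^2\le CK^{1-d}\|u_D\|_2^2$. By (4), the variance obeys the same bound:

$$\mathrm E\|h_D-\mathrm Eh_D\|_2^2\le Cn^{-1}K\delta^d\|u_D\|_2^2=CK^{1-d}\|u_D\|_2^2 .$$

Hölder's inequality on the slab $S=\{x\in B:|\omega_D\cdot x-\tau_D|\le4\delta\}$ now yields

$$\mathrm E\|h_D\|_{L_q(S)}\le C\delta^{1/q-1/2}K^{-(d-1)/2}\|u_D\|_2 .\tag{7}$$

Outside $S$ we have $|\omega\cdot x-\tau|\ge2\delta$ for all $z\in D$. So (2) gives

$$\mathrm E\|h_D\|_{L_q(B\setminus S)}\le C\delta^{d/2}K^{\alpha}(K\delta)^{-r_q}\|u_D\|_2 ,$$

and this equals the right side of (7).

Finally, $\sum_D(1+|\tau_D|)^{-2}\le C\delta^{-d}$. Cauchy–Schwarz and (6) therefore give $\sum_D\|u_D\|_2\le C\delta^{-d/2}K^{(d-1)/2-r}$. Thus $\sum_D\mathrm E\|h_D\|_q\le C\delta^{-r_q}K^{-r}$, and lemma 1(a) completes the proof. □

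**Theorem 1.** Assume (A) and $r>r_q$. If $r\ge d/2$, assume also that on some interval $\varphi$ is infinitely differentiable and not a polynomial. Then for $n\ge k$,

$$\operatorname{dist}_{\rm u}(W_p^r,H_n(\varphi),L_q)\le Cn^{-r/d}.$$

*Proof.* Lemma 2 covers bounded $n$, so it is enough to use $O(n)$ units. Let $N=n^{1/d}$ and write $f=f'+f''$, where $f'=\sum_{2^j\le N}f_j$. Fix a sufficiently small $\varepsilon>0$.

*High frequencies.* If $q\le2$, lemmas 4 and 1(a) represent $f''$ by a random network of width $kn$ and norm at most

$$C\sum_{2^j>N}(2^j/N)^{r_q}2^{-jr}\le CN^{-r}.$$

Its error is at most twice this bound.

If $q\ge2$, then $d/2\le r_q\le d\alpha$. Lemma 3, with $\pi_j\asymp(N/2^j)^\varepsilon$ for $2^j>N$, gives error at most

$$C\big(N^{d/2-r}n^{-1/2}+N^{r_q-r}n^{-\alpha}\big)\le CN^{-r}.$$

*Low frequencies.* If $r<d/2$, then $q<2$. Lemma 3, with $\pi_j\asymp(2^j/N)^\varepsilon$ for $2^j\le N$, gives error at most $CN^{-r}$.

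Suppose now that $r\ge d/2$. The spectrum of $f'$ lies in $|\xi|\le2N$, and $\|\hat f'\|_1\le CN^{d/2}$. Truncate the exponential series in the inversion formula at degree $M=\lceil40N\rceil$. This gives a polynomial $P$ with $|f'-P|\le C2^{-N}$ on the complex ball of radius three.

Multiply $f'-P$ by a fixed smooth cutoff that equals one on $B$ and is supported in $2B$. By Cauchy's estimates and lemma 2, $f'-P$ is on $B$ the mean of a network of width $k$ and norm $O(2^{-N})$.

For $P$ we use Mhaskar's argument [11]. There is a point $b$ at which no derivative of $\varphi$ vanishes, and

$$\partial_a^\beta\varphi(a\cdot x+b)\big|_{a=0}=\varphi^{(|\beta|)}(b)\,x^\beta .$$

Replacing these derivatives by differences on one shrinking grid shows that $P$ lies in the closure of $H_{(M+1)^d}(\varphi)$. Lemma 1(b) applies. □

## 4. Lower bound – bounded width

Call $\varphi$ *standard* if it is $\sigma$, or a piecewise polynomial with finitely many pieces that satisfies (A). For these activations lemma 2(a) has a converse.

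**Theorem 2.** Let $\varphi$ be standard, let $n\ge k$, and let $f\in L_q$ have compact support in $B$. Then

$$c_n\,Q_q(f)\le\inf\{\mathrm E\|h\|_q:\ h\in H_n(\varphi),\ \mathrm Eh=f\}\le C\,Q_q(f),$$

where $c_n>0$ depends on $f$ only through its support. In particular, whether $f$ is such a mean depends neither on $n\ge k$ nor on the standard activation.

Fix a nonzero $\chi_0\in C_c^\infty(\{1/4<|x|<1/2\})$, and put $g_L(x)=\chi_0(x)\cos(L|x|^2)$. Oscillating radial functions are a familiar obstacle for shallow networks; compare [5].

**Theorem 3.** A positive multiple of

$$f^\ast=\sum_{m\ge1}\frac{2^{-mr}}m\,g_{2^m}$$

belongs to $W_p^r$. For no $n$ is it the mean of a random element of $H_n(\varphi)$, in any of the following cases:

1. $\varphi$ is standard and $r\le r_q$;
2. $\varphi$ satisfies (T) and $r<r_q$;
3. $\varphi$ is arbitrary and $r<(d-1)/2$.

We need two auxiliary lemmas. The first accounts for the term $(d-1)/2$ in $r_q$, and the second for $\alpha$. Extend $h$ by zero outside $B$ and write

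$$\Omega(h,\delta)=\sup_{|y|\le\delta}\|h(\cdot+y)-h\|_{L_1(\mathbb R^d)}+\delta\|h\|_1 .$$

**Lemma 5.** Let $h$ be, on $B$, a sum of $n$ locally bounded ridge functions with directions $\omega_1,\dots,\omega_n$. Let $\chi\in C_c^\infty(B)$. Put $\theta_i=\sin\angle(\omega,\omega_i)$ and $\theta=\min_i\theta_i$. For $j\ge1$,

$$|\Lambda_j(\chi h)(z)|\le\frac{CK^d}{(1+K\theta)^A}\int\frac{|h(x+\omega/K)-h(x)|+K^{-1}|h(x)|}{(1+K|\omega\cdot x-\tau|)^A}\,dx,\tag{8}$$

where $x$ ranges over the $1/K$-neighbourhood of $\operatorname{supp}\chi$. Consequently, for all $j\ge0$,

$$\|\Lambda_j(\chi h)\|_1\le C\,\Omega(h,2^{-j}).\tag{9}$$

The constants depend only on $n,d,A,\chi$. No separation of the directions is required.

*Proof.* Suppose first that $K\theta\ge1$. Choose unit vectors $v_l\perp\omega_l$ with $v_l\cdot\omega=\theta_l$. As usual for ridge sums (see [3]), $\prod_l\partial_{v_l}h=0$ in $B$, in the sense of distributions. Put

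$$X_l=(is\theta_l)^{-1}\partial_{v_l},\qquad \Pi=\prod_l(1-X_l).$$

Testing against $\zeta(x)e^{-is\omega\cdot x}$ shows that the Fourier transform of $(\Pi\zeta)h$ vanishes at $s\omega$, for every $\zeta\in C_c^\infty(B)$.

We may therefore replace $\chi$ by $(1-\Pi)^A\chi$ in $\widehat{\chi h}(s\omega)$, with $A$ an integer. Every monomial $X^\beta$ in $(1-\Pi)^A$ has degree between $A$ and $nA$. Thus $\Lambda_j(\chi h)(z)$ is a fixed linear combination of terms

$$K^d\prod_l(K\theta_l)^{-\beta_l}\int\zeta_\beta(x)h(x)\,\kappa_{|\beta|}\big(K(\tau-\omega\cdot x)\big)\,dx .$$

Here $\zeta_\beta=\prod_l\partial_{v_l}^{\beta_l}\chi$, and each $\hat\kappa_m$ is a fixed smooth function supported in $1/2\le|s|\le2$. If $K\theta<1$, use instead the single term with $\beta=0$.

Since $e^{is}\ne1$ on that support, $\kappa_m(t)=\tilde\kappa_m(t+1)-\tilde\kappa_m(t)$ for a Schwartz function $\tilde\kappa_m$. Moving this difference onto $\zeta_\beta h$ proves (8).

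To obtain (9), integrate in $\tau$ and use

$$\int_{S^{d-1}}(1+K\theta)^{-d}\,d\omega\le CnK^{1-d}.\tag{10}$$

The case $j=0$ follows from the boundedness of $\Lambda_0$. □

**Lemma 6.** Under (T), every $h\in H_n(\varphi)$ satisfies $\Omega(h,\delta)\le C_n\delta^\alpha\|h\|_q$ for $\delta\le1$. If $\varphi$ is standard, then

$$\sum_{j\ge0}2^{j\alpha}\,\Omega(h,2^{-j})\le C_n\|h\|_q .$$

*Proof.* Let $G$ be the restriction of $h$ to a chord of $B$, extended by zero, and let $G^*$ be the decreasing rearrangement of $|G|$. Split the chord into $\mu\le C_n$ intervals on which $G$ is monotone and of one sign.

The superlevel sets of the modulus of each piece are intervals. A shift by at most $\delta$ changes the indicator of an interval $I$ by at most $2\min(\delta,|I|)$ in $L_1$. Integration over the levels gives

$$\|G(\cdot+y)-G\|_1\le2\mu\int_0^\delta G^*(t)\,dt\qquad(|y|\le\delta).\tag{11}$$

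The right side is at most $2\mu\delta^\alpha\|G\|_q$. Also,

$$\sum_{j\ge0}2^{j\alpha}\int_0^{2^{-j}}G^*(t)\,dt\le C\int_0^\infty t^{-\alpha}G^*(t)\,dt .$$

For standard activations we prove in the appendix that

$$\int_0^\infty t^{-\alpha}G^*(t)\,dt\le C_n\|G\|_q .\tag{12}$$

Decompose a translation of $\mathbb R^d$ into coordinate translations, integrate over parallel chords, and apply Hölder's inequality. Both assertions follow. □

*Proof of theorem 2.* The upper estimate is lemma 2(a). For the lower one, choose $\chi=1$ on $\operatorname{supp}f$. If $\mathrm Eh=f$, then $\Lambda_jf=\mathrm E\Lambda_j(\chi h)$. Hence

$$\|\Lambda_jf\|_1\le C_n\,\mathrm E\,\Omega(h,2^{-j}).\tag{13}$$

Multiply by $2^{j\alpha}$, sum, and use lemma 6. □

*Proof of theorem 3.* Derivatives of $g_L$ of order $l$ are $O(L^l)$, and $\sum m^{-2}<\infty$. Therefore $f^\ast$ belongs to the Besov space $B^r_{p,2}$, which embeds in the Sobolev space for $2\le p<\infty$ [17].

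On a hyperplane the phase is $L(\tau^2+|y|^2)$ with $y\in\mathbb R^{d-1}$. Stationary phase gives

$$|\mathcal Rg_L|\le CL^{-(d-1)/2}.\tag{14}$$

Integration by parts gives $|\hat g_L(\xi)|\le C(L+|\xi|)^{-A}$ outside $L/4\le|\xi|\le2L$.

Let $Z_0=S^{d-1}\times[-1/2,1/2]$. Since $\langle f_j,g_L\rangle=\int_{Z_0}\Lambda_jf\,\mathcal Rg_L$, for $L=2^m$ we obtain

$$|\langle f,g_L\rangle|\le CL^{-(d-1)/2}\sum_{|j-m|\le3}\|\Lambda_jf\|_{L_1(Z_0)}+CL^{-A}\|f\|_1 .\tag{15}$$

For distinct powers of two, $\langle g_L,g_{L'}\rangle=O(\max(L,L')^{-A})$, whereas $\|g_L\|_2^2\to\|\chi_0\|_2^2/2$. Thus $\langle f^\ast,g_{2^m}\rangle\ge c2^{-mr}/m$ for large $m$, and

$$\sum_{|j-m|\le3}\|\Lambda_jf^\ast\|_1\ge\frac cm\,2^{m((d-1)/2-r)}.$$

In case 1 this gives $Q_q(f^\ast)=\infty$. In case 2 the sequence $2^{j\alpha}\|\Lambda_jf^\ast\|_1$ is unbounded, contrary to (13) and lemma 6. In case 3 the sequence $\|\Lambda_jf^\ast\|_1$ is unbounded, contrary to (13) and $\Omega(h,2^{-j})\le3\|h\|_1$. □

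Theorems 1 and 3 together prove (1).

## 5. Lower bound – independent sampling

We now optimize the basic Monte Carlo scheme over all representations. Define

$$\mathrm{MC}_n=\sup_{f\in W_p^r}\ \inf_F\ \mathrm E\|f-\bar F_n\|_q .$$

The infimum is over all random ridge functions $F(x)=G(\omega_0\cdot x)$ with $G\in H_k(\varphi)$ univariate and $\mathrm EF=f$. Their law may depend on both $f$ and $n$.

**Theorem 4.** Assume (A) and (T). If $r>r_q$ and $r\ne d/2$, then

$$\mathrm{MC}_n\asymp n^{-\min\{1/2,\ r-(d-1)/2\}} .$$

This exponent is strictly smaller than $r/d$. The proof uses a tail estimate.

**Lemma 7.** If $X$ is an integrable real random variable and $\lambda=\mathrm E|\bar X_n|$, then $\mathrm E(|X|-6n\lambda)_+\le6\lambda$.

*Proof.* Put $M=\max_{i\le n}|X_i|$, and let $X_i'$ be further independent copies. Jensen's inequality and symmetry give

$$\mathrm EM\le|\mathrm EX|+\mathrm E\max_i|X_i-X_i'|\le\lambda+\mathrm E\Big|\sum_i(X_i-X_i')\Big|\le3n\lambda .$$

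For $y>6n\lambda$ we have $\mathrm P(M>y)\le1/2$, and hence $n\,\mathrm P(|X|>y)\le2\,\mathrm P(M>y)$. Integrate in $y$. □

*Proof of theorem 4.* The upper bounds follow from lemma 3 with a small $\varepsilon>0$. For $r>d/2$, take $\pi_j\asymp2^{-\varepsilon j}$. For $r<d/2$, take $\pi_j\asymp\min(2^j/n,n/2^j)^\varepsilon$, and use $U_j$ when $2^j\le n$ and $V_j$ otherwise.

We prove the lower bounds in $L_1$. Every ridge function satisfies $\|F\|_{L_1(B/2)}\le C\|F\|_{L_1(B\setminus B/2)}$. A fixed nonzero $f$ supported in $B/2$ is therefore at positive distance from all ridge functions. The Marcinkiewicz–Zygmund inequality gives

$$\mathrm E\|\bar F_n-f\|_1\ge cn^{-1/2}\,\mathrm E\|F-f\|_1\ge cn^{-1/2}.$$

For the other bound, let $n$ be large and let $L\in[n,2n)$ be a power of two. Since $cL^{-r}g_L\in W_p^r$ and $\|g_L\|_1\le C$, it suffices to show that $\mathrm EF=g_L$ implies

$$e:=\mathrm E\|\bar F_n\|_1\ge cn^{(d-1)/2}.\tag{16}$$

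Put $\lambda(x)=\mathrm E|\bar F_n(x)|$ and $Y=\int_B(|F|-6n\lambda)_+\,dx$. Then $\int\lambda=e$, and lemma 7 gives $\mathrm EY\le6e$.

*Choice of hyperplanes.* By (14) and (15), some level $j$ with $K\asymp n$ satisfies

$$\|\Lambda_jg_L\|_{L_1(Z_0)}\ge cn^{(d-1)/2},\qquad\|\Lambda_jg_L\|_\infty\le Cn^{(d-1)/2}.$$

Call $z\in Z_0$ *good* if

$$\int_{|\omega\cdot x-\tau|\le2^m/K}\lambda(x)\,dx\le C_0\,4^m\,e/K\qquad\text{for all }m\ge0 .$$

By Fubini's theorem and Markov's inequality, the remaining points have measure at most $C/C_0$. We fix $C_0$ so large that

$$\int_{\rm good}|\Lambda_jg_L|\,dz\ge cn^{(d-1)/2}.\tag{17}$$

Let $\chi\in C_c^\infty(\frac34B)$ equal one on $B/2$. We claim that every realization satisfies

$$\int_{\rm good}|\Lambda_j(\chi F)|\,dz\le C(e+Y).\tag{18}$$

Taking means and comparing with (17) then proves (16).

*Proof of (18).* Apply (8) with one direction and $A=d+2$. The term $K^{-1}|F|$ contributes at most $CK^{-1}(6ne+Y)\le C(e+Y)$.

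To treat the difference term, fix $\omega$. Choose the sign of $\omega_0$, reflecting $G$ if necessary, so that $\delta=\omega\cdot\omega_0/K\ge0$. Then $|\omega-\omega_0|\le2\theta$. Let $m_0$ be the least integer with $2^{m_0}\ge8(1+K\theta)$. For $m\ge m_0$, let $E_m$ be the set of $t\in[-0.8,0.8]$ within $2^m/K$ of some $\tau$ for which $(\omega,\tau)$ is good.

Consider an interval $I$ of length at most $1/K$ within distance $1/K$ of $E_m$. The slab $\omega_0\cdot x\in I$ lies in a slab $|\omega\cdot x-\tau|\le2^{m+1}/K$ with $(\omega,\tau)$ good. Its sections have area bounded below, so

$$\int_I|G|\le C\int_{\omega_0\cdot x\in I}|F|\le C4^m(e+Y).\tag{19}$$

If $G$ is monotone on $[t_1,t_2+\delta]$, then

$$\int_{t_1}^{t_2}|G(t+\delta)-G(t)|\,dt=\Big|\int_{t_2}^{t_2+\delta}G-\int_{t_1}^{t_1+\delta}G\Big| .$$

On each interval of monotonicity, take for $t_1,t_2$ the infimum and supremum of those $t\in E_m$ for which $[t,t+\delta]$ lies in that interval. The other points of $E_m$ lie in boundedly many intervals of length $\delta$, to which (19) applies directly. Hence

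$$\int_{E_m}|G(t+\delta)-G(t)|\,dt\le C4^m(e+Y).$$

If $m>m_0$ and $\omega_0\cdot x\in E_m\setminus E_{m-1}$, then $K|\omega\cdot x-\tau|\ge2^{m-2}$ for every good $\tau$. Integrating the difference term of (8) over these $\tau$ therefore gives at most

$$\frac{CK^{d-1}(e+Y)}{(1+K\theta)^{d+2}}\Big(4^{m_0}+\sum_{m>m_0}2^{-m(d+1)}4^m\Big)\le\frac{CK^{d-1}(e+Y)}{(1+K\theta)^{d}} .$$

Now (10) yields (18). □

## 6. Lower bound – random width and greater depth

One might try to pass below the threshold by occasionally using a very wide network, as in [10,15]. In $L_2$ this fails if the variance is to remain bounded.

**Theorem 5.** Let $r<d/2$. For every small $\beta>0$ there is $f\in W_p^r$ with the following property. If $h\in H_\nu(\sigma)$ is a random network of random width $\nu$, and $\|\mathrm Eh-f\|_2\le\beta$, then

$$\mathrm E\nu\cdot\mathrm E\|h\|_2^2\ge c\,\frac{\beta^{2-d/r}}{\log(1/\beta)} .$$

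One might also add layers. A *definable family* is a set of functions $x\mapsto\Phi(x,\vartheta)$, $\vartheta\in\mathbb R^s$, with $\Phi$ definable in an o-minimal expansion of the real field. Every fixed feedforward architecture built from the example activations of section 2.1 gives one.

**Theorem 6.** Put $r_q^*=\min\{r_q,d\alpha\}$.

(a) If $r<r_q^*$, then $\operatorname{dist}_{\rm u}(W_p^r,H,L_q)=\infty$ for every definable family $H$.

(b) If $r>r_q^*$, this distance is finite for the $\sigma$-networks with at most two hidden layers and a size depending only on $d$ and $r$.

Note that $r_q^*<r_q$ exactly when $q<2$. Both lower bounds rest on the next lemma, which adapts the grid argument of [7].

**Lemma 8.** For every large $K$ there is a smooth $g$ with $\|g\|_2\asymp1$ and $cK^{-r}g\in W_p^r$ such that

$$|\langle g,h\rangle|\le C\sqrt{\nu\log K}\,K^{-d/2}\|h\|_2\qquad\text{for all }\nu\text{ and all }h\in H_\nu(\sigma).\tag{20}$$

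Given a definable family $H$, one can instead arrange that

$$|\langle g,h\rangle|\le C\sqrt{\log K}\,K^{-r_q^*}\|h\|_q\qquad\text{for all }h\in H\cap L_q.\tag{21}$$

*Proof.* Let $\xi_1,\dots,\xi_m$ be the points of $(2/K)\mathbb Z^d$ in $[0,1/(2\sqrt d)]^d$, so that $m\asymp K^d$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$. For signs $\epsilon_i$, put

$$g(x)=\sum_i\epsilon_i\big[\zeta(K(x-\xi_i))-\zeta(K(x-\xi_i)-e_1)\big].$$

The supports are disjoint, which gives the stated norm bounds and $|g|\le C$. Moreover,

$$\langle g,h\rangle=K^{-d}\int\zeta(y)\,\epsilon\cdot v(y)\,dy,\qquad v_i(y)=h\Big(\xi_i+\frac yK\Big)-h\Big(\xi_i+\frac{y+e_1}K\Big).$$

We choose the signs so that all vectors $v$ of this form satisfy

$$|\epsilon\cdot v|\le C\sqrt{\nu\log m}\,\|v\|_{\ell_2},\tag{22}$$

with $\nu=1$ in the definable case.

Normalize $v$ to have unit length, and record the signs of $v_i-l/m$ for $i\le m$ and integers $|l|\le m$. We claim that there are at most $m^{C\nu}$ records. For definable families this follows from the finiteness of their VC dimension and the Sauer–Shelah lemma [4, chapter 5].

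For $\sigma$, the vector $v$ consists of grid values of a network of width $2\nu$. As in [7, lemma 8], use the variables $e^{-2a_{il}/K}$, $e^{-b_i}$ and $c_i$. After clearing positive denominators, we have $M\le3m^2$ polynomials of degree $D\le C\nu K$ in $s=2(d+2)\nu$ variables. If $s\le m$, Warren's bound $(8eDM/s)^s$ on their sign patterns [19] proves the claim. If $s>m$, then (22) already follows from Cauchy–Schwarz.

Vectors with the same record differ by at most $1/m$ in each coordinate. Choose one vector per record and take the signs at random. Hoeffding's inequality and a union bound over the records and over $\nu$ give (22).

For $q\le2$ we have

$$\int_{(0,1)^d}\|v\|_{\ell_2}\,dy\le\int_{(0,1)^d}\|v\|_{\ell_q}\,dy\le CK^{d/q}\|h\|_q.$$

This proves (20), and (21) for $q\le2$.

Let $q>2$. Members of a definable family have boundedly many intervals of monotonicity on each line. Use $|a-b|^2\le2\big|a|a|-b|b|\big|$ and apply (11) to $G|G|$. This gives

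$$\|G(\cdot+\delta)-G\|_2^2\le C\delta^{1-2/q}\|G\|_q^2 .$$

Integrating over chords parallel to $e_1$, we obtain $\int\|v\|_{\ell_2}\,dy\le CK^{d/2-1/2+1/q}\|h\|_q$. This proves (21). □

*Proof of theorem 5.* Take $f=cK^{-r}g$, with $K\asymp\beta^{-1/r}$ chosen so that $\langle f,g\rangle\ge2\beta\|g\|_2$. By (20),

$$cK^{-r}\le\langle g,\mathrm Eh\rangle\le CK^{-d/2}\sqrt{\log K}\ \mathrm E\big(\sqrt\nu\,\|h\|_2\big).$$

Apply Cauchy–Schwarz. □

*Proof of theorem 6.* (a) Let $f=cK^{-r}g$, with $g$ from (21). If $\mathrm Eh=f$, then $\mathrm E\|h\|_q\ge cK^{r_q^*-r}/\sqrt{\log K}$, while $\|f\|_q\le C$. Let $K\to\infty$.

(b) By lemma 2 we may assume $q<2$ and $r>d\alpha$. Let $P_jf$ be the orthogonal projection of $f$ onto piecewise polynomials of degree $\lceil r\rceil$ on the dyadic cubes of side $2^{-j}$ in $[-1,1]^d$, and let $P_{-1}f=0$. Then $\|f-P_jf\|_2\le C2^{-jr}$. Writing $P_jf-P_{j-1}f=\sum_Ip_I\mathbf 1_I$, Hölder's inequality gives

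$$\sum_j\sum_I\|p_I\mathbf 1_I\|_q\le C\sum_j2^{j(d\alpha-r)}\le C.$$

Let $w_I(x)$ count how many of the $2d$ inequalities defining $I$ fail at $x$. Both $w_I$ and $p_I$ are $L_q$ limits of one-hidden-layer networks of bounded width. Furthermore,

$$p_I\mathbf 1_I=\lim_{\varepsilon\to0}\lim_{M\to\infty}\frac4\varepsilon\big[\sigma(\varepsilon p_I-Mw_I)-\sigma(-Mw_I)\big].$$

Since $\sigma$ is Lipschitz, $p_I\mathbf 1_I$ is a limit of two-hidden-layer networks of bounded size. By telescoping, it is a sum of networks of twice that size whose norms add up to at most $2\|p_I\mathbf 1_I\|_q$. Lemma 1(a) finishes the proof. □

## Appendix

*Proof of (12).* For $\varphi=\sigma$, cut the chord wherever the argument of a unit changes sign. On each piece, the common denominator of $G$ is within a factor $2^n$ of a single exponential. Hence $|G|$ is comparable to $|P|$, where $P$ is a real exponential sum with at most $2^n$ terms. For piecewise polynomial $\varphi$, cut at the breakpoints, so that $G=P$ is a polynomial on each piece.

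In both cases $P$ is an exponential polynomial of bounded order with real exponents. Such a function has boundedly many real zeros unless it vanishes identically.

The left side of (12) is a norm. After boundedly many further cuts, a translation and changes of sign, we may therefore assume that $P$ is positive and nonincreasing on $(0,b)$. Put $y(t)=t^{1/q}P(t)$. Since $y\le\|P\|_q$, it suffices to prove

$$\int_0^by(t)\,\frac{dt}t\le C\sup y .$$

Let $\gamma(t)=-tP'(t)/P(t)$. The equations $\gamma=1/(2q)$ and $\gamma=2/q$ have boundedly many solutions, and we cut there. On a piece where $\gamma$ lies outside $[1/(2q),2/q]$, the function $y$ is monotone and $y/t\le2q|y'|$. Such a piece contributes at most $2q\sup y$.

It remains to show that every other piece $(t_1,t_2)$ has $t_2/t_1\le C$. Suppose not. Then there are exponential polynomials $P_l$ of bounded order, steps $\delta_l>0$ and integers $M_l\to\infty$ such that

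$$m^{-2/q}\le\frac{P_l(m\delta_l)}{P_l(\delta_l)}\le m^{-1/(2q)}\qquad(1\le m\le M_l).$$

Each of these sequences in $m$ satisfies a linear recurrence with constant coefficients and bounded order. Normalize the coefficient vectors to unit length and pass to a subsequence. The limit sequence satisfies a nontrivial recurrence and the same two inequalities for all $m$.

A solution of such a recurrence that tends to zero does so exponentially. This contradicts the lower inequality. □
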